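# Contractive Krasovskii Certificates Give Delay-Independent Exponential Safety Bounds for Stochastic Polynomial Time-Delayed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safety controller synthesis for discrete-time polynomial systems with Gaussian noise, a constant state delay $h$ and polyhedral input constraints. The Krasovskii quadratic certificates of Akbarzadeh et al. (2026a) bound the probability of a violation within $\mathcal T$ steps by $(\gamma_a+\eta\mathcal T)/\gamma_b$, where the initial level $\gamma_a$ grows linearly in $h$. We show that a weaker, pointwise condition gives a bound that is exponentially small in the barrier level $\gamma_b$. If this condition holds with a contraction factor $\lambda<1$, the bound can be taken *independent of the delay*, and a level of order $\log(\mathcal T/\delta)$ certifies a risk $\delta$. The small-noise exponent of our general bound is the best that the constants of the certificate can imply, already for planar systems. At $\lambda=1$ its dependence on the delay cannot be removed. We also give design conditions under input constraints that are convex for fixed $\lambda$ and contain no controller variables. They are sufficient for polynomial dynamics. For linear dynamics and a polyhedral safe set, they capture every positive definite certificate whose domain lies in the state set, whatever its controller.

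## 1 Introduction

A delay enlarges the state of a control system to its whole recent history. A safety certificate has to account for that history, and its guarantee therefore tends to weaken as the delay grows. Under noise, it also weakens with the time horizon. This paper asks how much of this loss is real.

For stochastic systems without delays, control barrier certificates (CBC) bound the risk through a supermartingale inequality (Kushner 1967, Prajna et al. 2007). Conditions on the mean give bounds that decay like the reciprocal of the barrier level. Exponential supermartingales give much smaller bounds (Steinhardt & Tedrake 2012, Cosner et al. 2024, Liu et al. 2025). These methods can be applied to a delayed system by stacking its history, but their constants then refer to a state of dimension $n(h+1)$.

**Related literature on time-delayed systems.** Razumikhin and Krasovskii barrier certificates for deterministic systems appear in Prajna & Jadbabaie (2005). The closest work, and our starting point, is Akbarzadeh et al. (2026a). Its main result, Theorem 3.6, gives matrix inequalities for designing a Krasovskii quadratic CBC (K-QCBC) and an input-constrained controller. It obtains convexity through a scalar bound on the certificate matrix, which its authors note is conservative. The resulting risk bound is linear in both the delay and the horizon.

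Akbarzadeh et al. (2026b) treat bounded disturbances with geometric weights on the history. This bounds the initial level uniformly in $h$, but the delayed state enters their decay condition with a weight that is exponentially small in $h$. Akbarzadeh et al. (2026c) handle packet losses on a stacked state, again with the bound $(\gamma_a+\eta\mathcal T)/\gamma_b$. Zhang et al. (2026) certify systems with memory by a backward recursion, using a deviation radius that grows with the memory length.

Several of our tools come from elsewhere. Counting unit steps and delay steps separately is the idea behind the link between delay systems and two-dimensional systems (Kamen 1980, Hinamoto 1993). Passing from energy bounds to peak bounds through localized weights is familiar from matrices with off-diagonal decay (Jaffard 1990). Support functions have been used for controlled invariance by Legat et al. (2020) and Legat & Jungers (2021). Invariance under saturated linear feedback is characterized by Hu & Lin (2002) and Fiacchini et al. (2013), and Fochesato et al. (2025) give convex designs of delay-free stochastic barriers.

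**Key contributions.**

1. We introduce a pointwise certificate with a factor $\lambda$. Every solution of the earlier matrix inequalities is such a certificate with $\lambda\le1$, and strict solutions have $\lambda<1$ (Proposition 3.2).
2. We prove an exponential risk bound, with a form that is independent of $h$ when $\lambda<1$ (Theorem 3.4). With the other constants fixed, the level that certifies a risk $\delta$ drops from order $(h+\mathcal T)/\delta$ to order $\log(\mathcal T/\delta)$. The proof uses a Krasovskii functional whose weights depend on the time remaining.
3. For each fixed delay and horizon, we prove that the small-noise exponent of the general bound is optimal over the systems sharing the constants of the certificate (Theorem 3.6).
4. We give a convex design under input constraints (Theorem 3.8). It is lossless for linear dynamics and polyhedral safe sets, among positive definite certificates whose domain lies in the state set. For polynomial dynamics, the non-convex problem behind the earlier theorem can have a disconnected solution set (Proposition 3.9).

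**Organization.** Section 2 states the problem. Section 3 treats quadratic certificates, and Section 4 extends the delay-independent guarantee to polynomial ones. Section 5 gives two case studies, and Section 6 concludes.

**Notation and Preliminaries.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\mathbf 1$ for the vector of ones, and $a_+=\max\{a,0\}$. A star denotes a block fixed by symmetry. Ville's inequality states that a nonnegative supermartingale satisfies $\mathbb P\{\sup_kM_k\ge c\}\le\mathbb E[M_0]/c$.

## 2 Problem Formulation

### 2.1 Stochastic Nonlinear Polynomial Time-delayed Systems

**Definition 2.1 (dt-SNPS-td).** A discrete-time stochastic nonlinear polynomial system with delay $h\ge1$ is a recursion
$$x_{k+1}=f(x_k,x_{k-h},u_k)+Ew_k,\qquad f(x,y,u)=\mathcal Ax+\mathcal A_1y+\mathcal Gu. \tag{2.1}$$
The matrices $\mathcal A,\mathcal A_1,\mathcal G$ are polynomial in $(x,y)$, the matrix $E\in\mathbb R^{n\times n}$ is constant and nonzero, and the $w_k$ are independent $\mathcal N(\mathbf 0,\mathbf I_n)$ vectors. The state set $X\subseteq\mathbb R^n$ is Borel. The input set is $U=\{u\in\mathbb R^m: b_j^\top u\le1,\ j=1,\dots,J\}$. A controller is a Borel map $\kappa:X^2\to U$, applied as $u_k=\kappa(x_k,x_{k-h})$.

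**Definition 2.2 (Safety Property).** Let $X_a\subseteq X$ and $X_b\subseteq\mathbb R^n$ be disjoint Borel sets, and let $\mathcal T\ge1$. The violation probability of a controller is
$$\mu^\star=\sup_{x_0,\dots,x_{-h}\in X_a}\mathbb P\{\exists k\in\{1,\dots,\mathcal T\}:\ x_k\in X_b,\ x_1,\dots,x_{k-1}\in X\}. \tag{2.2}$$

Gaussian noise can push the state out of $X$, so (2.2) follows a trajectory up to its first exit. If $X_b$ contains $\mathbb R^n\setminus X$, as it does in our case studies, exits count as violations.

### 2.2 Control Barrier Certificates

We recall the result to be improved.

**Theorem 2.3 (Akbarzadeh et al. 2026a, Theorem 3.6 and Proposition 3.4).** *Suppose that $P\succ0$, $P_1\succeq0$, a symmetric $\mathcal S$, polynomial matrices $\mathcal F,\mathcal F_1$ and constants $\alpha,\gamma_a,\gamma_b>0$ satisfy*
$$x^\top Px+h\,\bar x^\top P_1\bar x\le\gamma_a\ \text{ on }X_a^2,\qquad x^\top Px\ge\gamma_b\ \text{ on }X_b, \tag{2.3a}$$
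$$\begin{bmatrix}P-P_1&\mathbf 0&(\mathcal A+\mathcal G\mathcal F)^\top\\ \star&P_1&(\mathcal A_1+\mathcal G\mathcal F_1)^\top\\ \star&\star&\mathcal S\end{bmatrix}\succeq0\ \text{ on }X^2, \tag{2.3b}$$
$$P\preceq\alpha^{-1}\mathbf I_n,\qquad\mathcal S\preceq\alpha\mathbf I_n, \tag{2.3c}$$
$$\mathcal Fx+\mathcal F_1y\in U\ \text{ on }X^2. \tag{2.3d}$$
*Then, with $\eta=\mathsf{Tr}(E^\top PE)$, the controller $\mathcal Fx+\mathcal F_1y$ achieves*
$$\mu^\star\le\mu_h:=(\gamma_a+\eta\mathcal T)/\gamma_b. \tag{2.4}$$

> **Problem 2.4.** Find the strongest guarantee that a quadratic Krasovskii certificate implies, decide when it is independent of $h$, and design such certificates under input constraints without the restriction (2.3c).

## 3 Krasovskii Quadratic Control Barrier Certificates

For matrices $P\succ0$ and $P_0,P_1\succeq0$ with $P_0+P_1\preceq P$, write
$$V(x)=x^\top Px,\qquad V_i(x)=x^\top P_ix,\qquad W(x,y)=V_0(x)+V_1(y).$$

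**Definition 3.1 ($\lambda$-K-QCBC).** Let $\lambda,\gamma_b>0$ and $a_0,a_1\ge0$, and put $Z=\{(x,y)\in X^2:\lambda W(x,y)\le\gamma_b\}$. The triple $(P,P_0,P_1)$ is a $\lambda$-K-QCBC if
$$V_0\le a_0\ \text{ and }\ V_1\le a_1\quad\text{on }X_a, \tag{3.1a}$$
$$V\ge\gamma_b\quad\text{on }X_b, \tag{3.1b}$$
$$\forall(x,y)\in Z\ \ \exists u\in U:\quad V(f(x,y,u))\le\lambda W(x,y). \tag{3.1c}$$
A *safety controller* is a controller that attains (3.1c) on $Z$. Throughout, $\sigma^2$ and $\eta$ are constants with $\sigma^2\ge\|E^\top PE\|$ and $\eta\ge\mathsf{Tr}(E^\top PE)$.

None of these conditions involves $h$. One safety controller is
$$\kappa(x,y)=\text{the least-norm minimizer of }V(f(x,y,u))\text{ over }u\in U. \tag{3.2}$$
The minimum is attained because $\mathcal GU$ is a polyhedron. The map is Borel because it is the pointwise limit, as $\varepsilon\downarrow0$, of the continuous minimizers of $V(f)+\varepsilon|u|^2$.

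**Proposition 3.2.** *Suppose that (2.3) holds, and put $M=[\mathcal A+\mathcal G\mathcal F,\ \mathcal A_1+\mathcal G\mathcal F_1]$ and $\lambda_0=\|P^{1/2}\mathcal SP^{1/2}\|$.*

*(a) For every positive $\lambda\ge\lambda_0$, the triple $(P,P-P_1,P_1)$ is a $\lambda$-K-QCBC with safety controller $\mathcal Fx+\mathcal F_1y$. Moreover $\lambda_0\le1$, and $\lambda_0<1$ if either inequality in (2.3c) is strict.*

*(b) One has $\|M\|\le1$ on $X^2$.*

**Proof.** Put $D=\operatorname{diag}(P-P_1,P_1)$ and $z=[x;y]$. By (2.3b), $D\succeq0$ and $\mathcal S\succeq0$, so $\lambda_0\le\|P\|\|\mathcal S\|$. This gives the claims on $\lambda_0$.

Test (2.3b) on the vector $[z;-\lambda^{-1}PMz]$ and use $P\mathcal SP\preceq\lambda P$. The result is $z^\top Dz-\lambda^{-1}V(Mz)\ge0$, which is (3.1c). Condition (2.3a) gives (3.1b) and finite values of $a_0,a_1$.

For (b), we have $D\preceq\alpha^{-1}\mathbf I$ and $\mathcal S\preceq\alpha\mathbf I$. Hence $\begin{bmatrix}\alpha^{-1}\mathbf I&M^\top\\M&\alpha\mathbf I\end{bmatrix}\succeq0$, that is, $\|M\|\le1$. $\blacksquare$

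If (2.3b) is strict and $X$ is compact, then $\mathcal S$ can be decreased slightly, so $\lambda<1$ is again available. Part (b) shows the cost of (2.3c): for every $\alpha$, the closed loop has to be nonexpansive in the Euclidean norm.

### 3.1 Probabilistic Safety Guarantee

We start with a standard Gaussian estimate.

**Lemma 3.3.** *For $g\in\mathbb R^n$, $\theta\in[0,1)$ and $w\sim\mathcal N(\mathbf 0,\mathbf I_n)$,*
$$\mathbb E\exp\frac{\theta V(g+Ew)}{2\sigma^2}\le(1-\theta)^{-\eta/(2\sigma^2)}\exp\frac{\theta V(g)}{2\sigma^2(1-\theta)}.$$

**Proof.** A singular value decomposition of $P^{1/2}E$ gives $V(g+Ew)=\sum_i(g_i+\sigma\sqrt{\varepsilon_i}\,w_i')^2$. Here $w'$ is standard normal, $\sum_ig_i^2=V(g)$, $\varepsilon_i\in[0,1]$ and $\sum_i\varepsilon_i\le\eta/\sigma^2$. The $i$-th coordinate contributes the factor
$$(1-\theta\varepsilon_i)^{-1/2}\exp\frac{\theta g_i^2}{2\sigma^2(1-\theta\varepsilon_i)}.$$
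Now use $1-\theta\varepsilon_i\ge(1-\theta)^{\varepsilon_i}\ge1-\theta$. $\blacksquare$

Next we define the weights. Put $\varphi(\theta)=\lambda\theta/(1-\theta)$ and $s_j=\sum_{i=0}^{j-1}\lambda^i$. Fix $t\ge1$ and $\theta\in[0,1/s_t)$. The iterates $\theta_0=\theta$, $\theta_{j+1}=\varphi(\theta_j)$ satisfy
$$\theta_j=\frac{\lambda^j\theta}{1-s_j\theta},\qquad1-\theta_j=\frac{1-s_{j+1}\theta}{1-s_j\theta}, \tag{3.3}$$
so $\theta_0,\dots,\theta_{t-1}\in[0,1)$. They are nonincreasing if $\theta\le1-\lambda$ and nondecreasing if $\theta\ge1-\lambda$.

A state acts on the future one step later and $h+1$ steps later. For $r=i+j(h+1)$ with $0\le i\le h$ and $j\ge0$, let $d(r)=i+j$. This is the least number of such steps whose lengths add up to $r$. Set $\omega_r=0$ for $r<0$, and for $0\le r<t$ set
$$\omega_r=\begin{cases}\theta_{d(r)},&\theta\le1-\lambda,\\ \theta_r,&\theta\ge1-\lambda.\end{cases} \tag{3.4}$$
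We have $d(r)\le d(r-1)+1$ for $r\ge1$, and $d(r)=d(r-h-1)+1$ for $r\ge h+1$. With the monotonicity of the iterates, this gives in both cases
$$\omega_r\ge\max\{\varphi(\omega_{r-1}),\varphi(\omega_{r-h-1})\},\qquad1\le r<t. \tag{3.5}$$
Finally, define
$$\Phi_t(\theta)=a_0\varphi(\omega_{t-1})+a_1\sum_{i=0}^h\varphi(\omega_{t-1-i}),\qquad\Psi_t(\theta)=\sum_{r=0}^{t-1}\log\frac1{1-\omega_r}. \tag{3.6}$$

The following theorem is our main result.

**Theorem 3.4 (Exponential Safety Guarantee).** *Let a dt-SNPS-td have a $\lambda$-K-QCBC, and apply any safety controller.*

*(a) For every $\lambda>0$,*
$$\mu^\star\le\sum_{t=1}^{\mathcal T}\ \inf_{0\le\theta<1/s_t}\exp\Big(-\frac{\theta\gamma_b-\Phi_t(\theta)-\eta\Psi_t(\theta)}{2\sigma^2}\Big). \tag{3.7}$$

*(b) If $\lambda<1$, then for every $L>0$ and **every delay** $h$,*
$$\mu^\star\le\mathcal T\exp\Big(-\frac1{2\sigma^2}\Big[(1-\lambda)(1-e^{-L})(\gamma_b-a_0+a_1)-a_1L-\frac{\eta(4L+L^2)}{2(1-\lambda)}\Big]\Big). \tag{3.8}$$
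*In particular, for $\delta\in(0,1)$, one has $\mu^\star\le\delta$ for every $h$ whenever*
$$\gamma_b\ge a_0+\frac{2a_1+4\sigma^2\log(\mathcal T/\delta)}{1-\lambda}+\frac{4\eta}{(1-\lambda)^2}. \tag{3.9}$$

*(c) If $\lambda\le1$, $\gamma_a$ satisfies (2.3a), and $\mu_h=(\gamma_a+\eta\mathcal T)/\gamma_b<1$, then*
$$\mu^\star\le\min\Big\{\mu_h,\ \exp\Big(-\frac{\gamma_b(1-\sqrt{\mu_h})^2}{2\sigma^2\mathcal T}\Big)\Big\}. \tag{3.10}$$

**Proof.** *An auxiliary process.* Fix an initial history in $X_a^{h+1}$ and a vector $v$ with $V(v)=1$. Let $\hat x_k$ start from the same history, and write $W_k=W(\hat x_k,\hat x_{k-h})$. If $(\hat x_k,\hat x_{k-h})\in Z$, let $\hat x_{k+1}$ follow the closed loop with the same noise $w_k$. Otherwise put $\hat x_{k+1}=\sqrt{\lambda W_k}\,v$.

A violation implies $V(\hat x_t)\ge\gamma_b$ for some $t\in\{1,\dots,\mathcal T\}$. To see this, suppose that it occurs at time $k$. The pairs $(x_j,x_{j-h})$ with $0\le j<k$ lie in $X^2$. If they all lie in $Z$, then $\hat x_k=x_k\in X_b$. Otherwise the two processes agree up to the first $j$ whose pair is outside $Z$, and $V(\hat x_{j+1})=\lambda W_j>\gamma_b$.

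Let $\mathbb E_k$ denote expectation given $w_0,\dots,w_{k-1}$. For all $k\ge0$ and $\omega\in[0,1)$,
$$\mathbb E_k\exp\frac{\omega V(\hat x_{k+1})}{2\sigma^2}\le(1-\omega)^{-\eta/(2\sigma^2)}\exp\frac{\varphi(\omega)W_k}{2\sigma^2}. \tag{3.11}$$
On $Z$, this follows from Lemma 3.3 and (3.1c). Outside $Z$, it follows from $\lambda\omega\le\varphi(\omega)$.

*Part (a).* Fix $t$ and $\theta$. For $0\le k<t$ and $r=t-1-k$, define the time-varying Krasovskii functional
$$\mathcal B_k=\varphi(\omega_r)W_k+C_k,\qquad C_k=\sum_{i=1}^h\varphi(\omega_{r-i})V_1(\hat x_{k-h+i}), \tag{3.12}$$
and put $\mathcal B_t=\theta V(\hat x_t)$. For $r\ge1$, shifting the index gives
$$\mathcal B_{k+1}=\varphi(\omega_{r-1})V_0(\hat x_{k+1})+\varphi(\omega_{r-h-1})V_1(\hat x_{k+1})+C_k\le\omega_rV(\hat x_{k+1})+C_k,$$
by (3.5) and $V_0+V_1\le V$. The same bound holds for $r=0$, where $C_k=0$.

The term $C_k$ is known at time $k$, so (3.11) yields
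$$\mathbb E_k\exp\frac{\mathcal B_{k+1}}{2\sigma^2}\le(1-\omega_r)^{-\eta/(2\sigma^2)}\exp\frac{\mathcal B_k}{2\sigma^2}.$$
By (3.1a), $\mathcal B_0\le\Phi_t(\theta)$. Iterating gives
$$\mathbb E\exp\frac{\theta V(\hat x_t)}{2\sigma^2}\le\exp\frac{\Phi_t(\theta)+\eta\Psi_t(\theta)}{2\sigma^2}.$$
Markov's inequality and a union bound over $t$ prove (3.7).

*Part (b).* Take $\theta=(1-\lambda)(1-e^{-L})$. Then $\theta<1-\lambda<1/s_t$ for every $t$, and $\omega_r=\theta_{d(r)}$. Any $h+1$ consecutive indices $r$ have distinct residues $i$ modulo $h+1$, and $d(r)\ge i$. Since the iterates decrease,
$$\Phi_t\le a_0\theta_1+a_1\sum_{j\ge1}\theta_j,\qquad\Psi_t\le\sum_{j\ge0}\sum_{i\ge0}\log\frac1{1-\theta_{i+j}}. \tag{3.13}$$
Neither right-hand side depends on $h$ or $t$.

Put $K=e^L-1$, so that $1-s_j\theta=e^{-L}(1+K\lambda^j)$. By (3.3), the inner sum in (3.13) telescopes to $\log(1+K\lambda^j)$. For $j=0$ this gives $\sum_{i\ge0}\theta_i\le L$, and hence $\Phi_t\le a_0\theta+a_1(L-\theta)$.

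For $\Psi_t$, compare the outer sum with an integral and substitute $\ell=\log(1+K\lambda^u)$:
$$\Psi_t\le L+\int_0^\infty\log(1+K\lambda^u)\,du=L+\frac1{\log(1/\lambda)}\int_0^L\frac{\ell\,d\ell}{1-e^{-\ell}}\le\frac{4L+L^2}{2(1-\lambda)}.$$
The last step uses $\ell/(1-e^{-\ell})\le1+\ell$ and $\log(1/\lambda)\ge1-\lambda$. Substituting in (3.7) gives (3.8). Taking $L=1$ and using $1-e^{-1}\ge5/8$ gives (3.9).

*Part (c).* Let
$$\mathcal K_k=V(\hat x_k)+\sum_{i=1}^hV_1(\hat x_{k-i}),\qquad D_k=\sum_{i=0}^{h-1}V_1(\hat x_{k-i}).$$
Then $\mathcal K_0\le\gamma_a$, $\mathcal K_{k+1}=V(\hat x_{k+1})+D_k$ and $W_k+D_k\le\mathcal K_k$. Since $\mathbb E_kV(\hat x_{k+1})\le W_k+\eta$, the process $\mathcal K_k+\eta(\mathcal T-k)$ is a nonnegative supermartingale for $k\le\mathcal T$. Ville's inequality gives $\mu^\star\le\mu_h$.

Now put $\theta=(1-\sqrt{\mu_h})/\mathcal T$ and $\vartheta_k=\theta/(1-(\mathcal T-k)\theta)$, so that $\vartheta_k=\vartheta_{k+1}/(1-\vartheta_{k+1})$. By (3.11) and $\lambda\le1$,
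$$M_k=(1-(\mathcal T-k)\theta)^{-\eta/(2\sigma^2)}\exp\frac{\vartheta_k\mathcal K_k}{2\sigma^2}$$
is a supermartingale. If $V(\hat x_k)\ge\gamma_b$, then $2\sigma^2\log M_k\ge\theta\gamma_b$. From $-\log(1-u)\le u/(1-u)$ we also get
$$2\sigma^2\log M_0\le\frac{\theta(\gamma_a+\eta\mathcal T)}{1-\theta\mathcal T}=\theta\gamma_b\sqrt{\mu_h}.$$
Ville's inequality gives the second bound in (3.10). $\blacksquare$

**Remark 3.5.** By Proposition 3.2, part (c) applies under the exact hypotheses of Theorem 2.3. With $\sigma^2=\|E^\top PE\|\le\eta$, its second bound is at most $\exp(-(1-\sqrt{\mu_h})^2/(2\mu_h))$. A certificate with $\mu_h=0.01$ therefore already proves $\mu^\star<3\times10^{-18}$. Part (c) adapts the delay-free exponential argument. The removal of $h$ in part (b) comes from the weights (3.4).

### 3.2 Optimality of the Exponent

Fix $\lambda>0$, $h,\mathcal T\ge1$ and $a_0,a_1\ge0$ with $0<a_0+a_1<\gamma_b$. Define
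$$\mathcal I=\min_{1\le t\le\mathcal T}\ \sup_{0\le\theta<1/s_t}\big(\theta\gamma_b-\Phi_t(\theta)\big).$$

**Theorem 3.6 (Optimal Exponent).**

*(a) Consider systems of a fixed dimension that have a $\lambda$-K-QCBC with these constants, each under a safety controller. As $\sigma^2=\|E^\top PE\|\to0$, one has $\limsup2\sigma^2\log\mu^\star\le-\mathcal I$.*

*(b) For each $\varepsilon>0$ there is a planar dt-SNPS-td, depending on $\sigma$ only through $E=\sigma\mathbf I_2$, that has such a certificate with $P=\mathbf I_2$ and satisfies*
$$\liminf_{\sigma\to0}2\sigma^2\log\mu^\star\ge-\mathcal I-\varepsilon.$$
*If $\lambda\le1$, this system also satisfies (2.3).*

**Proof.** Part (a) follows from (3.7) with $\eta=n\sigma^2$. For part (b), we construct a trajectory that reaches the level $\gamma_b$ with noise energy $\mathcal I$, and then a polynomial system that realizes it approximately.

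*Step 1: the optimal weight.* Let $t$ attain the minimum in $\mathcal I$. Write $\Phi_t=\sum_{r=0}^{t-1}\beta_r\varphi(\omega_r)$, where $\beta_{t-1}=a_0+a_1$, $\beta_r=a_1$ for $t-1-h\le r<t-1$, and $\beta_r=0$ otherwise. The function $\Phi_t$ is continuous and tends to infinity as $\theta\uparrow1/s_t$. Hence the supremum is attained at some $\theta$.

Put $d_+(r)=r$, $d_-(r)=d(r)$ and $\Phi^\pm=\sum_r\beta_r\theta_{d_\pm(r)+1}$. Call the sign $+$ *active* if $\theta\ge1-\lambda$, and the sign $-$ *active* if $\theta\le1-\lambda$. For an active sign, $\omega_r=\theta_{d_\pm(r)}$ for all $r$.

Each one-sided derivative of $\Phi_t$ at $\theta$ is the derivative of an active $\Phi^\pm$. The right derivative is at least $\gamma_b$. If $\theta>0$, the left derivative is at most $\gamma_b$. So there are $\pi_\pm\ge0$, summing to one and positive only for active signs, such that
$$\pi_+(\Phi^+)'(\theta)+\pi_-(\Phi^-)'(\theta)\ge\gamma_b,\quad\text{with equality if }\theta>0. \tag{3.14}$$

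*Step 2: a flow of energy.* Consider the nodes $r=0,\dots,t-1$. For the sign $+$, the successor of $r\ge1$ is $r-1$. For the sign $-$, it is $r-h-1$ if $h+1$ divides $r$, and $r-1$ otherwise. In both cases $d_\pm$ drops by one. An edge $r\to r'$ of an active sign therefore satisfies $\omega_r=\varphi(\omega_{r'})$.

For each sign, inject the amount $\pi_\pm\beta_r$ at each node $r$ and pass it along successors to node $0$. At every node $r$ that it visits, including the first and the last, multiply it by $\varphi'(\omega_r)=\lambda/(1-\omega_r)^2$.

Let $\bar W_r$ be the total amount entering node $r$, and let $\bar V_r=\varphi'(\omega_r)\bar W_r$ be the total leaving it. Let $p_r$ and $q_r$ be the parts sent to $r-1$ and $r-h-1$. Set $p_0=\bar V_0$, $q_0=0$, and $p_r=q_r=0$ for $r\ge t$. Then
$$\bar W_r=\beta_r+p_{r+1}+q_{r+h+1}.$$
By the chain rule, $\bar V_0$ equals the left-hand side of (3.14). Thus $\bar V_0\ge\gamma_b$ and $\theta\bar V_0=\theta\gamma_b$.

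Since $\lambda\bar W_r=(1-\omega_r)^2\bar V_r$,
$$\Big(\sqrt{\bar V_r}-\sqrt{\lambda\bar W_r}\Big)_+^2=\omega_r^2\bar V_r=\omega_r\bar V_r-\varphi(\omega_r)\bar W_r.$$
Sum over $r$. The contributions of the edges cancel, leaving $\theta\bar V_0-\Phi_t(\theta)=\mathcal I$.

*Step 3: a trajectory.* Take $P=\mathbf I_2$, $P_0=\operatorname{diag}(1,0)$ and $P_1=\operatorname{diag}(0,1)$. Put $\bar x_k=[\sqrt{a_0};\sqrt{a_1}]$ for $-h\le k\le0$, and $\bar x_{t-r}=[\sqrt{p_r};\sqrt{q_r}]$ for $0\le r<t$. Let $\zeta_k=P_0\bar x_k+P_1\bar x_{k-h}$.

Then $|\bar x_{t-r}|^2=\bar V_r$ and $|\zeta_{t-r-1}|^2=\bar W_r$. Hence $|\bar x_t|^2\ge\gamma_b$ and
$$\mathcal C:=\sum_{k=0}^{t-1}\big(|\bar x_{k+1}|-\sqrt\lambda\,|\zeta_k|\big)_+^2=\mathcal I.$$
Move $\bar x_1,\dots,\bar x_t$ slightly, updating the $\zeta_k$, so that $\bar x_0,\dots,\bar x_t$ are distinct, $|\bar x_t|^2>\gamma_b$ and $\mathcal C<\mathcal I+\varepsilon$.

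*Step 4: a polynomial system.* For $0\le k<t$, choose a matrix $N_k$ of rank at most one with
$$\|N_k\|\le\sqrt\lambda,\qquad|\bar x_{k+1}-N_k\zeta_k|=\big(|\bar x_{k+1}|-\sqrt\lambda\,|\zeta_k|\big)_+.$$
Let $X$ be a closed ball whose interior contains all the $\bar x_k$ and the disc $|x|^2\le\gamma_b$. Bump functions with disjoint supports give a continuous matrix function of norm at most $\sqrt\lambda$ that equals $N_k$ at $\bar x_k$.

Approximate this function on $X$ by a polynomial matrix, and scale the result by a constant slightly below one. We obtain a polynomial matrix $N$ with $\|N(x)\|\le\sqrt\lambda$ on $X$ and
$$\sum_{k=0}^{t-1}|\bar w_k|^2<\mathcal I+\varepsilon,\qquad\bar w_k:=\bar x_{k+1}-N(\bar x_k)\zeta_k.$$

Set $\mathcal A=N(x)P_0$, $\mathcal A_1=N(x)P_1$ and $\mathcal G=\mathbf 0$. Take $X_a=\{V_0\le a_0,\ V_1\le a_1\}$ and $X_b=\{|x|^2\ge\gamma_b\}$. Then (3.1) holds. If $\lambda\le1$, then (2.3) also holds, with $\alpha=1$, $\mathcal S=\lambda\mathbf I_2$, $\mathcal F=\mathcal F_1=\mathbf 0$ and $\gamma_a=a_0+(h+1)a_1$.

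Start from the history $\bar x_0,\dots,\bar x_{-h}$. The noise values $\sigma w_k=\bar w_k$ produce the trajectory $\bar x_k$. By continuity, for every small $\rho>0$, a violation occurs whenever $(\sigma w_k)_{k<t}$ lies in the ball $B_\rho\subset\mathbb R^{2t}$ of radius $\rho$ around $\bar w$. Therefore
$$\mu^\star\ge\operatorname{vol}(B_\rho)\,(2\pi\sigma^2)^{-t}\exp\Big(-\frac{(|\bar w|+\rho)^2}{2\sigma^2}\Big).$$
Let $\sigma\to0$ and then $\rho\to0$. $\blacksquare$

**Remark 3.7.** For $\lambda=1$, one has $\Phi_t(\theta)\ge\theta(a_0+\min\{t,h+1\}a_1)$. If $a_1>0$, the optimal exponent $\mathcal I$ therefore vanishes once $h$ and $\mathcal T$ are large. The assumption $\lambda<1$ in Theorem 3.4(b) cannot be dropped.

### 3.3 K-QCBC Design with Input Constraints

We normalize $\gamma_b=1$ and suppose that $X_b$ is covered by finitely many half-spaces $\{c_l^\top x\ge1\}$. Put $B=[b_1,\dots,b_J]$. The unknowns are $Q,R_0,R_1\succ0$, a symmetric matrix $H$, and scalars $a_0,a_1,\sigma^2,\eta$. Write
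$$\mathcal M(x,y)=\lambda^{-1}\big(\mathcal AR_0\mathcal A^\top+\mathcal A_1R_1\mathcal A_1^\top\big).$$
Let $\Xi$ be the set of tuples $(x,y,\xi,\nu,\tau)\in X^2\times\mathbb R^n\times\mathbb R^J\times\mathbb R^2$ with
$$\nu\ge0,\qquad\tau\ge0,\qquad|\tau|=1,\qquad\tau_1\mathcal G^\top\xi+\tau_2B\nu=0.$$
For fixed $\lambda$, the following conditions are affine in the unknowns, and so they are convex:
$$\begin{bmatrix}R_0-Q&-Q\\\star&R_1-Q\end{bmatrix}\succeq0, \tag{3.15a}$$
$$\begin{bmatrix}a_i&x^\top\\\star&R_i\end{bmatrix}\succeq0\quad\text{for }x\in X_a,\ i=0,1, \tag{3.15b}$$
$$c_l^\top Qc_l\le1\quad\text{for all }l, \tag{3.15c}$$
$$\begin{bmatrix}H&E^\top\\\star&Q\end{bmatrix}\succeq0,\qquad H\preceq\sigma^2\mathbf I_n,\qquad\mathsf{Tr}(H)\le\eta, \tag{3.15d}$$
$$\xi^\top Q\xi+(\mathbf 1^\top\nu)^2-\tau_1^2\,\xi^\top\mathcal M(x,y)\xi\ge0\quad\text{on }\Xi. \tag{3.15e}$$

**Theorem 3.8 (K-QCBC with Input Constraints).**

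*(a) If (3.15) holds, then $(Q^{-1},R_0^{-1},R_1^{-1})$ is a $\lambda$-K-QCBC with $\gamma_b=1$ and constants $a_0,a_1,\sigma^2,\eta$. Its safety controller can be taken to be (3.2).*

*(b) Suppose that $\mathcal A,\mathcal A_1,\mathcal G$ are constant and that $X_b$ equals the union of the half-spaces. Then every $\lambda$-K-QCBC with $\gamma_b=1$, $P_0,P_1\succ0$ and $\{\lambda W\le1\}\subseteq X^2$ arises from (3.15), with the same constants. The inclusion is automatic if $X=\mathbb R^n$.*

**Proof.** Put $P=Q^{-1}$, $P_i=R_i^{-1}$, $R=\operatorname{diag}(R_0,R_1)$ and $C=[\mathbf I_n;\mathbf I_n]$. Condition (3.15a) reads $R\succeq CQC^\top$. This is equivalent to $C^\top R^{-1}C\preceq Q^{-1}$, that is, to $P_0+P_1\preceq P$.

By Schur complements, (3.15b) is equivalent to (3.1a). Likewise, (3.15d) holds for some $H$ exactly when $\sigma^2$ and $\eta$ are as in Definition 3.1. The minimum of $V$ on $\{c_l^\top x\ge1\}$ is $1/(c_l^\top Qc_l)$, so (3.15c) says that $V\ge1$ on each half-space.

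Now fix $(x,y)\in X^2$ and evaluate all coefficient matrices there. We claim that (3.15e) at this point is equivalent to the following property:

> (F) For every $z\in\mathbb R^{2n}$ with $\lambda W(z)\le1$, some $u\in U$ satisfies $V([\mathcal A,\mathcal A_1]z+\mathcal Gu)\le\lambda W(z)$.

Taking $z=[x;y]$ then proves (a). For constant coefficients and $\{\lambda W\le1\}\subseteq X^2$, property (F) is exactly (3.1c), which proves (b).

To prove the claim, first note that the final bound $\lambda W(z)$ in (F) can be replaced by $1$. Indeed, suppose that the version with bound $1$ holds, and let $\rho=\sqrt{\lambda W(z)}\in(0,1]$. Choose an input $u$ for $z/\rho$. Then $\rho u$ belongs to $U$ and works for $z$. For $z=0$, take $u=0$.

Thus (F) is the inclusion
$$[\mathcal A,\mathcal A_1]\{\lambda W\le1\}\subseteq\{V\le1\}-\mathcal GU.$$
The right-hand side is closed and convex, so we may compare support functions. By linear programming duality, the support function of $-\mathcal GU$ at $\xi$ is $\min\{\mathbf 1^\top\nu:\nu\ge0,\ \mathcal G^\top\xi+B\nu=0\}$, with value $+\infty$ if no such $\nu$ exists. Hence (F) is equivalent to
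$$\sqrt{\xi^\top\mathcal M\xi}\le\sqrt{\xi^\top Q\xi}+\mathbf 1^\top\nu\quad\text{whenever }\nu\ge0,\ \mathcal G^\top\xi+B\nu=0. \tag{3.16}$$

Assume (3.16), and apply it to $(\tau_1\xi,\tau_2\nu)$. The Cauchy–Schwarz inequality gives
$$\tau_1\sqrt{\xi^\top\mathcal M\xi}\le\tau_1\sqrt{\xi^\top Q\xi}+\tau_2\mathbf 1^\top\nu\le\sqrt{\xi^\top Q\xi+(\mathbf 1^\top\nu)^2},$$
which is (3.15e).

Conversely, assume (3.15e), and take $(\xi,\nu)$ as in (3.16) with $\xi\ne0$. Put $q=\sqrt{\xi^\top Q\xi}$ and $p=\mathbf 1^\top\nu$. If $p=0$, use $\tau=(1,0)$. Otherwise choose $\tau_1^2=q/(p+q)$ and $\tau_2^2=p/(p+q)$, and apply (3.15e) to $(\xi/\tau_1,\nu/\tau_2)$. This gives
$$\xi^\top\mathcal M\xi\le q^2/\tau_1^2+p^2/\tau_2^2=(p+q)^2.\qquad\blacksquare$$

Theorem 2.3 approximates the non-convex problem formed by (2.3d) and (2.3b) with $\mathcal S=P^{-1}$. For polynomial dynamics, that problem has no exact convex reformulation in general. A similar phenomenon is known for control Lyapunov functions (see Rantzer 2001).

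**Proposition 3.9.** *There is a planar dt-SNPS-td for which the set $\mathcal P$ of matrices $P$ occurring in solutions of this non-convex problem is disconnected. In particular, $\mathcal P$ is not a continuous image of a convex set.*

**Proof.** Here subscripts denote coordinates. Take $X=[-1,1]^2$, $U=[-\frac12,\frac12]\times[-2,2]$, $\mathcal A=\operatorname{diag}(2(x_1^2-x_2^2),0)$, $\mathcal A_1=\mathbf 0$ and $\mathcal G=\mathbf I_2$. With $\rho=63/64$, put
$$P_\pm=\begin{bmatrix}1&\pm\rho\\\pm\rho&1\end{bmatrix},\qquad N_\pm=2x_1(x_1\mp x_2)\begin{bmatrix}1\\\mp\rho\end{bmatrix}\begin{bmatrix}1&\pm1\end{bmatrix}.$$
Choose $\mathcal F=N_\pm-\mathcal A$, $\mathcal F_1=\mathbf 0$ and $P_1=\mathbf 0$. Then $\mathcal Fx=[0;\mp2\rho x_1(x_1^2-x_2^2)]\in U$. For $x\in X$ and $z\in\mathbb R^2$,
$$(N_\pm z)^\top P_\pm N_\pm z\le16(1-\rho^2)(z_1\pm z_2)^2\le32(1-\rho)\,z^\top P_\pm z=\tfrac12z^\top P_\pm z.$$
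So both $P_+$ and $P_-$ belong to $\mathcal P$.

Any solution satisfies $V(f)\le V(x)$ at $x=[1;0]$, $y=0$. At that point the first coordinate of $f$ is at least $3/2$, so $P$ cannot be diagonal. The off-diagonal entry of $P$ thus takes both signs on $\mathcal P$ and never vanishes. $\blacksquare$

### 3.4 Computation of K-QCBC and Safety Controller

If $X_a$ is a polytope, (3.15b) needs to be checked only at its vertices. Condition (3.15e) has a sum-of-squares (SOS) form.

Let $X=\{\mathcal J\ge0\}$, where $\mathcal J$ is a vector of polynomials with an entry of the form $\varrho-|x|^2$. For constant coefficients, omit $x$, $y$ and this assumption. Let $\mathcal Q$ be the set of sums of the following terms:

- an SOS polynomial;
- SOS multiples of the entries of $\mathcal J(x)$, $\mathcal J(y)$, $\nu$ and $\tau$;
- polynomial multiples of $|\tau|^2-1$, of $|\xi|^2+|\nu|^2-1$, and of the entries of $\tau_1\mathcal G^\top\xi+\tau_2B\nu$.

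**Lemma 3.10 (K-QCBC: SOS Program).** *If the left-hand side of (3.15e) belongs to $\mathcal Q$, then (3.15e) holds. Conversely, if (3.15e) holds with factor $\lambda$, then its left-hand side with any factor $\lambda'>\lambda$ belongs to $\mathcal Q$.*

**Proof.** The first claim follows from homogeneity in $(\xi,\nu)$. For the second, the polynomial with factor $\lambda'$ is at least
$$(1-\lambda/\lambda')\big(\xi^\top Q\xi+(\mathbf 1^\top\nu)^2\big)>0$$
on $\Xi\cap\{|\xi|^2+|\nu|^2=1\}$. The quadratic module $\mathcal Q$ is Archimedean. By Putinar's (1993) theorem, it contains every polynomial that is strictly positive on this set. $\blacksquare$

**Algorithm 1.**

1. Choose $\lambda\in(0,1)$, $\delta\in(0,1)$ and an SOS degree.
2. Solve (3.15), using Lemma 3.10, together with (3.9) for $\gamma_b=1$. Condition (3.9) is linear in the unknowns, so this is a semidefinite program whose size is independent of $h$ and $\mathcal T$.
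3. If it is feasible, return the controller (3.2). It achieves $\mu^\star\le\delta$ for every delay.

## 4 Krasovskii Polynomial Control Barrier Certificates

The same counting of steps applies to certificates of higher degree. These may have no exponential moments under Gaussian noise, so we use a pathwise condition. It is a different hypothesis from the mean condition for polynomial certificates in Akbarzadeh et al. (2026a).

**Theorem 4.1 (Delay-Independent K-PCBC).** *Let $g,g_0,g_1$ be nonnegative polynomials with $g_0+g_1\le g$. Suppose that $g_i\le a_i$ on $X_a$ and $g\ge\gamma_b$ on $X_b$. Let $\lambda,\delta\in(0,1)$, $\sigma>0$ and $c\ge0$. Suppose that a controller $\kappa$ satisfies*
$$g\big(f(x,y,\kappa(x,y))+Ew\big)\le\lambda\big(g_0(x)+g_1(y)\big)+\sigma^2|w|^2+c \tag{4.1}$$
*for all $(x,y)\in X^2$ and all $w$ with $\sigma^2|w|^2\le\gamma_b$. Then $\mu^\star\le\delta$ for every delay, provided that*
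$$\gamma_b>\lambda a_0+\frac{\lambda a_1}{1-\lambda}+\frac{c+2n\sigma^2}{(1-\lambda)^2}+3\sigma^2\log\frac{\mathcal T}\delta. \tag{4.2}$$

**Proof.** Put $Y_t=\sum_{r=0}^{t-1}\lambda^{d(r)}|w_{t-1-r}|^2$, and note that $\sum_{r\ge0}\lambda^{d(r)}\le(1-\lambda)^{-2}$.

Lemma 1 of Laurent & Massart (2000) states that, for independent standard normal variables $Z_i$, weights $p_i\ge0$ and $\ell>0$,
$$\mathbb P\Big\{\sum_ip_i(Z_i^2-1)\ge2\|p\|_2\sqrt\ell+2\|p\|_\infty\ell\Big\}\le e^{-\ell}.$$
For $Y_t$ we have $\|p\|_\infty=1$, and so $2\|p\|_2\sqrt\ell\le\|p\|_1+\ell$. Hence, with probability at least $1-\delta$,
$$Y_t\le\frac{2n}{(1-\lambda)^2}+3\log\frac{\mathcal T}\delta\qquad\text{for all }t\le\mathcal T.$$
On this event, $\sigma^2|w_{t-1}|^2\le\sigma^2Y_t<\gamma_b$ for all such $t$.

Suppose that a violation occurs at time $t$ on this event. Then (4.1) applies to each of $x_1,\dots,x_t$. Multiply the inequality for $x_{t-r}$ by $\lambda^{d(r)}$, and sum over $0\le r<t$.

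For $r\ge1$, the term $g_0(x_{t-r})$ has coefficient $\lambda^{d(r-1)+1}$ on the right. The term $g_1(x_{t-r})$ has coefficient $\lambda^{d(r-h-1)+1}$, or is absent. Both coefficients are at most $\lambda^{d(r)}$, so these terms are absorbed by the left-hand side.

The initial history contributes at most $\lambda a_0+\lambda a_1/(1-\lambda)$, by the residue argument used for (3.13). Thus
$$g(x_t)\le\lambda a_0+\frac{\lambda a_1}{1-\lambda}+\frac c{(1-\lambda)^2}+\sigma^2Y_t<\gamma_b,$$
which contradicts $x_t\in X_b$. $\blacksquare$

### 4.1 Discussion

Condition (3.1c) gives only $V(f)\le2\lambda\max\{V(x),V(y)\}$, so a direct Razumikhin argument with $V$ needs $\lambda<1/2$. Theorems 3.4(b) and 4.1 cover every $\lambda<1$ because at most $j+1$ indices $r$ have $d(r)=j$. This count uses the constancy of the delay, and we make no claim for time-varying delays.

Theorem 3.6 concerns the small-noise exponent in the worst case over systems. It does not assert that the term $\Psi_t$ is optimal, or that the bound is tight for each individual system.

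For polynomial dynamics, (3.15) is only sufficient, and we do not claim that it contains all solutions of (2.3). Solutions of either set of conditions can be used in Theorem 3.4. The controller (3.2) solves a convex quadratic program and is generally not polynomial.

## 5 Case Studies

Both certificates below are verified analytically. Subscripts denote coordinates, $y$ is the delayed state, and $x^+$ is the next state.

We do not use the first two case studies of Akbarzadeh et al. (2026a) for comparison. In both, the first row of $\mathcal G$ vanishes and the first row of $[\mathcal A,\mathcal A_1]$ has norm $\sqrt{1.01}$ at the origin. By Proposition 3.2(b), those models, as printed, cannot satisfy (2.3) exactly.

### 5.1 Case study 1: Academic system

Consider the open-loop unstable system
$$x_1^+=2x_2+\tfrac1{512}x_1y_1^2+0.32\,w_1,\qquad x_2^+=1.1\,x_2+u+0.04\,w_2,\qquad|u|\le\tfrac12.$$
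Let $X=[-8,8]\times[-1,1]$, $X_a=[-1,1]\times[-\frac18,\frac18]$ and $X_b=\{|x_1|\ge8\}\cup\{|x_2|\ge1\}$. At $x=[0;1]$, $y=0$, every input gives $|f|\ge2$. By Proposition 3.2(b), conditions (2.3) are infeasible for every $\alpha$.

Write $\mathcal A=\begin{bmatrix}0&2\\0&1.1\end{bmatrix}$ and $\mathcal A_1=\operatorname{diag}(x_1y_1/512,\,0)$. Take $\lambda=5/6$, $Q=\operatorname{diag}(64,1)$, $R_0=1.2\,Q$ and $R_1=6Q$. Conditions (3.15a)–(3.15d) hold with $a_0=5/192$, $a_1=1/192$, $\sigma^2=0.0016$ and $\eta=0.0032$.

On $X^2$ we have $\xi^\top\mathcal M\xi\le1.44(2\xi_1+1.1\xi_2)^2+7.2\,\xi_1^2$. Therefore
$$\sqrt{\xi^\top\mathcal M\xi}\le3.6|\xi_1|+1.32|\xi_2|\le\sqrt{64\xi_1^2+\xi_2^2}+\tfrac12|\xi_2|,$$
where the second step uses $0.45^2+0.82^2<1$. This is (3.16).

The controller (3.2) clips $-1.1x_2$ to $[-\frac12,\frac12]$. With $L=1$, the bracket in (3.8) exceeds $0.0499$, so
$$\mu^\star\le2\times10^{-7}\,\mathcal T\qquad\text{for every delay }h.$$
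For the same matrices, the bound (2.4) is vacuous once $h\ge186$ or $\mathcal T\ge303$.

### 5.2 Case study 2: Spacecraft

We take the spacecraft model of Akbarzadeh et al. (2026a), with $E=0.3\,\mathbf I_3$, $U=[-50,50]^3$ and $X_a=[-1,1]^3$. That paper does not list the moments of inertia. We use $(20,20,30)$, as suggested by its controller gains:
$$f=\big[x_1-\tfrac12x_2x_3+\tfrac{u_1}{20};\ \ x_2+\tfrac12y_1y_3+\tfrac{u_2}{20};\ \ x_3+\tfrac{u_3}{30}\big].$$
Let $X=\{|x|\le2\}$ and $X_b=\{|x|\ge2\}$. This unsafe set contains the original one. Take $P=\mathbf I_3$, $P_1=\operatorname{diag}(0.4,0,0.4)$, $P_0=P-P_1$ and $\gamma_b=4$.

Put $\varrho^2=y_1^2+y_3^2\le4$. Under the controller (3.2), the following hold on $X^2$:

- $f_1=0$, because $|x_1|+\frac12|x_2x_3|\le|x_1|+\frac14(4-x_1^2)\le2<\frac52$.
- $|f_2|\le(|x_2|+\frac\varrho2-\frac52)_+\le\frac16(|x_2|+\frac\varrho2)$, so $f_2^2\le\frac{1.625}{36}(x_2^2+0.4\varrho^2)$.
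- $|f_3|=(|x_3|-\frac53)_+\le\frac16|x_3|$.

Hence (3.1) holds with $\lambda=0.05$, $a_0=2.2$ and $a_1=0.8$, while $\sigma^2=0.09$ and $\eta=0.27$.

For $\theta=0.8$, we have $\theta_1=0.2$, $\theta_2=0.0125$, and $\theta_{j+1}\le0.051\,\theta_j$ for $j\ge2$. Then (3.13) gives $\Phi_t\le0.612$ and $\Psi_t\le2.1$. By (3.7),
$$\mu^\star\le\mathcal Te^{-11.2}\le1.4\times10^{-5}\,\mathcal T\qquad\text{for every delay }h.$$

For $\mathcal T=20$, the risk is at most $2.8\times10^{-4}$. The risks reported earlier for this horizon and $h=3$ are $0.09$ for the quadratic certificate and $0.03$ for the polynomial one. The comparison is subject to our choice of inertias.

## 6 Conclusion

Under Gaussian noise, a quadratic Krasovskii certificate with contraction factor below one gives an exponentially small risk bound that is independent of the constant delay. Our general bound has the best small-noise exponent that the constants of the certificate allow. Such certificates can be designed under input constraints by a convex program, which is exact for linear dynamics under the conditions of Theorem 3.8(b). Natural next questions are the optimal prefactor and the classes of time-varying delays for which a uniform bound survives.
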